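\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_b}
\DeclareMathOperator{\diag}{diag}

\title{How One Eigenvector Equation Explains the Upside of Data Heterogeneity:
A Short Proof for Distributed ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Ye proved that homogeneous data is the worst case for distributed ADMM
when the step size exceeds the curvature of every local loss at the optimum.
This paper gives a short, self-contained proof of their theorem, and makes three
contributions. First, we replace their spectral analysis, which uses four lemmas
and the operator convexity of the matrix inverse, by one eigenvector equation and
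two inner products. Second, the same computation shows exactly when heterogeneity
gives a strict speedup. Third, it extends the theorem to every step size
$\rho\ge\sqrt{2\mu L}$, where $\mu$ is the smallest eigenvalue of the average
Hessian and $L$ is the largest eigenvalue of any local Hessian. The constant $2$
is best possible.
\end{abstract}

\section{Introduction}

In distributed learning, several agents minimize a sum of losses, and each agent
knows only its own term. Differences between the agents' data are usually treated
as an obstacle. \citet{ZY} found the opposite for the distributed alternating
direction method of multipliers (D-ADMM). If the global Hessian is fixed and the
step size is large, the method is slowest when all local Hessians are equal.

The difficulty in proving this is that the linearized iteration is not symmetric
and depends nonlinearly on the local Hessians, while the bound involves only their
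sum. We remove the nonlinearity by writing an eigenvector in terms of the agents'
primal variables. The eigenvector equation is then linear in the Hessians. Pairing
it with one vector shows that the spectrum is real and positive. Pairing it with a
second vector gives the bound and all cases of equality.

\section{Literature Review}

The theorem we prove is Theorem 3.5 of \citet{ZY}. An earlier version of their
paper treats least squares by the same method, and we know of no other proof. They
quote the convergence of D-ADMM and the relation between its rate and a spectral
radius. To bound that radius, they eliminate the local components of an
eigenvector. This leaves an average of matrix inverses, which they control by a
matrix Jensen inequality and by two differentiations in the eigenvalue.

On convergence rates, we use the classical Douglas--Rachford form of ADMM
\citep{EB}. Its contraction factor was determined by \citet{GB}. Applied here,
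their bound depends on the smallest \emph{local} curvature, so it deteriorates
under heterogeneity. \citet[Theorem 2 and Corollary 1]{IBCH} showed that the rate
of D-ADMM is a spectral radius for almost every initialization, and computed it for
equal scalar Hessians. That reduction is theirs. We reprove it to keep the paper
self-contained, using the cone argument of stable manifold theory
\citep[Section 6.2]{KH} and pulling back null sets as in \citet{LSJR}.

On eigenvalue location, testing a two-block eigenvalue equation against the
components of its eigenvector is a standard technique for saddle point matrices
\citep{BS}. \citet{ZW} applied that theory to ADMM. Their Lemma 11 already shows
that the spectrum is real for large and small step sizes. Their Proposition 14
uses the fact that a nonreal eigenvalue forces the two components of its
eigenvector to balance, an idea we also use. Their eigenvalue enclosures for ADMM,
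like those of \citet{Er}, depend on curvature bounds for the stacked objective and
not on the average Hessian.

Our contribution is to apply this technique to equation \eqref{eq:preview} below,
in which the average Hessian appears directly. Section \ref{sec:theory} states the
results and compares the two proofs, and Section \ref{sec:conclusions} concludes.
Complete proofs are in the Appendix.

\section{Theory}\label{sec:theory}

Consider $b\ge2$ agents with losses $f_i:\R^p\to\R$, who minimize
$\sum_{i=1}^b f_i(\beta)$. Given a step size $\rho>0$ and an initialization
$(\beta^0,\lambda_1^0,\dots,\lambda_b^0)\in\R^{(b+1)p}$, D-ADMM computes
\begin{equation}\label{eq:admm}
\begin{aligned}
\beta_i^{t+1}&=\operatorname*{argmin}_{\beta\in\R^p}\
 f_i(\beta)+\langle\lambda_i^t,\beta-\beta^t\rangle
 +\tfrac{\rho}{2}\|\beta-\beta^t\|^2,\\
\beta^{t+1}&=\frac1b\sum_{i=1}^b\bigl(\beta_i^{t+1}+\lambda_i^t/\rho\bigr),
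\qquad
\lambda_i^{t+1}=\lambda_i^t+\rho\,(\beta_i^{t+1}-\beta^{t+1}).
\end{aligned}
\end{equation}

\begin{assumption}\label{asmp}
Each $f_i$ is twice continuously differentiable with $\nabla^2f_i\succ0$, and
$\sum_i f_i$ has a minimizer $\beta^*$, which is then unique.
\end{assumption}

Zhu and Ye also assume Lipschitz gradients and normalize the Hessians. We need
neither. Write $\bar\beta^t=[\beta_1^t;\dots;\beta_b^t]$ and
$\bar\beta^*=\one\otimes\beta^*$, and put
\[
H_i=\nabla^2f_i(\beta^*),\qquad \bar H=\sum_{i=1}^bH_i,\qquad
\mu=\frac{\lambda_{\min}(\bar H)}{b},\qquad L=\max_i\lambda_{\max}(H_i).
\]
Thus $0<\mu\le L$. Heterogeneity is measured by $\sigma=\sum_i\|H_i-\bar H/b\|$.
Let $H=\diag(H_1,\dots,H_b)$. Let $P=\frac1b\one\one^\top\otimes I_p$ be the
orthogonal projection onto the consensus vectors $\one\otimes c$, and let $Q=I-P$.

\subsection{D-ADMM with a Large Step Size}

We begin with the equation behind the proof and an example. Take $\rho=1$. As the
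Appendix shows, the eigenvalues of the linearized iteration are the numbers
$1/(1+\theta)$ for which
\begin{equation}\label{eq:preview}
Hx=\theta\,Px+\theta^{-1}Qx
\end{equation}
has a solution $x\ne0$. For two agents with scalar Hessians $\frac12\pm\delta$,
the condition is $\theta+\theta^{-1}=\frac52-2\delta^2$. As $\delta$ grows from
$0$ towards $\frac12$, the smaller root rises from $\frac12$ towards $1$, so the
rate improves from $\frac23$ towards $\frac12$. The motivating example of Zhu and
Ye compares $\delta=0$ with $\delta=0.48$. The general statement is as follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asmp} hold and let $\rho>L$. There is a number
$\alpha\in(0,1)$, depending only on $\rho$ and $H_1,\dots,H_b$, with the following
properties.
\begin{enumerate}
\item[(i)] From every initialization, $\beta^t$ and all $\beta_i^t$ converge to
$\beta^*$, and
\begin{equation}\label{eq:rate}
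\limsup_{t\to\infty}\frac1t\log\|\bar\beta^t-\bar\beta^*\|\le\log\alpha .
\end{equation}
Equality holds for Lebesgue-almost every initialization.
\item[(ii)] We have
\begin{equation}\label{eq:bound}
\alpha\le\frac{\rho}{\rho+\mu}=\frac{b\rho}{b\rho+\lambda_{\min}(\bar H)},
\end{equation}
with equality if and only if some $c\neq0$ satisfies $H_ic=\mu c$ for all $i$.
\item[(iii)] In particular, \eqref{eq:bound} is an equality when $\sigma=0$. It is
strict when $\det(H_i-H_j)\ne0$ for at least one pair $i,j$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} contains the theorem of Zhu and Ye, who obtain strictness
when all pairs $i\ne j$ have nonsingular differences. Their statement leaves the
initialization unspecified. Some initializations must be excluded from the
equality in (i), since $\beta^0=\beta^*$ and $\lambda_i^0=-\nabla f_i(\beta^*)$
give zero error. ``Almost every'' is the meaning in the result of \citet{IBCH}
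that they invoke.

Table \ref{tab} compares the proofs. Everything below its middle rule is done in
Part 2 of Appendix \ref{app:main}, which takes about half a page and replaces all
four of their lemmas. Parts 1 and 3 derive the iteration and prove the two facts
that they quote.

\begin{table}[htb]
\centering\small
\begin{tabular}{p{0.21\linewidth}p{0.39\linewidth}p{0.31\linewidth}}
\toprule
Step & Zhu and Ye & This paper\\
\midrule
Convergence & Quoted & Proved in Part 1\\
Rate is spectral radius & Linearization, then quoted & Proved in Part 3\\
\midrule
Real spectrum & Symmetrization by a matrix factorization
 & Pair \eqref{eq:preview} with $Px+Qx$\\
Negative eigenvalues & A separate lemma & The same identity\\
Upper bound & Neumann series, operator convexity, and first and second derivatives
 of a matrix function & Pair \eqref{eq:preview} with $Px-Qx$\\
Case $\sigma=0$ & A lemma computing the whole spectrum & Case of equality\\
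Strictness & Strict operator convexity and induction & Case of equality\\
\bottomrule
\end{tabular}
\caption{Comparison of the two proofs}\label{tab}
\end{table}

By (ii), heterogeneity helps exactly when the agents disagree on every direction
of least global curvature. So $\sigma>0$ alone is not enough. For example, take
$\rho=1$ and $H_{1,2}=\diag(\frac14,\frac12\pm\delta)$. Then $\alpha=\frac45$ for
all $0\le\delta<\frac12$. Corollary 3.5.1 of Zhu and Ye, which asserts a strict
gain from any data sharing that changes homogeneous Hessians, therefore needs the
qualification in (ii).

\subsection{Other Step Sizes}

Equation \eqref{eq:preview} holds whether or not the spectrum is real. This lets
us reach much smaller step sizes when $\mu\ll L$.

\begin{proposition}\label{prop:range}
Theorem \ref{thm:main} remains true with $\rho^2\ge2\mu L$ in place of $\rho>L$.
The constant $2$ cannot be replaced by a smaller one.
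\end{proposition}

The equation also gives the two-agent result for small step sizes, Theorem 3.6 of
Zhu and Ye.

\begin{proposition}\label{prop:small}
Let Assumption \ref{asmp} hold, with $b=2$ and $\rho<\min_i\lambda_{\min}(H_i)$.
Then part (i) of Theorem \ref{thm:main} holds with
$\alpha\le\lambda_{\max}(\bar H)/(2\rho+\lambda_{\max}(\bar H))$, and this bound
is attained when $\sigma=0$.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

The worst-case role of homogeneous data in D-ADMM does not depend on operator
convexity. It follows from the symmetry of $H$ and from the fact that, on
consensus vectors, the quadratic form of $H$ depends only on the average Hessian.
The same reasoning identifies the cases of equality and shows how far the step
size can be lowered. A natural next question is whether EXTRA, which Zhu and Ye
analyze for two agents with proportional Hessians, admits a similar argument.

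\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs for Section \ref{sec:theory}}

Dividing all $f_i$ and $\lambda_i^t$ by $\rho$ turns the step size into $1$ and
leaves the primal iterates unchanged. It also divides $H$, $\mu$ and $L$ by
$\rho$. We therefore take $\rho=1$ throughout. The norm $\|\cdot\|$ is Euclidean
or spectral, and complex inner products are linear in the second argument.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Part 1 proves convergence and defines $\alpha$. Part 2 proves (ii) and (iii), and
Part 3 completes (i). Only Part 2 uses the hypothesis $L<1$.

\medskip\noindent\textbf{Part 1. The iteration and its convergence}

\smallskip\noindent
Put $z^t=\one\otimes\beta^t$, $y^t=[\lambda_1^t;\dots;\lambda_b^t]$ and
$w^t=z^t-y^t$. Let $g(x)=[\nabla f_1(x_1);\dots;\nabla f_b(x_b)]$. Then
\eqref{eq:admm} reads
\[
\bar\beta^{t+1}+g(\bar\beta^{t+1})=w^t,\qquad
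z^{t+1}=P(\bar\beta^{t+1}+y^t),\qquad
y^{t+1}=Q(\bar\beta^{t+1}+y^t)=-Qg(\bar\beta^{t+1}),
\]
where the last equality uses the first equation and $Qz^t=0$. The map $I+g$ is the
gradient of a strongly convex $C^2$ function, so it is a $C^1$ diffeomorphism of
$\R^{bp}$. With $J=(I+g)^{-1}$ and $T=(P+Qg)\circ J$, we get
\begin{equation}\label{eq:iter}
\bar\beta^{t+1}=J(w^t),\qquad w^{t+1}=T(w^t)+Py^t,\qquad
Py^t=0\ \text{ for }t\ge1 .
\end{equation}
Since $P\bar\beta^*=\bar\beta^*$ and $Pg(\bar\beta^*)=0$, the point
$w^*=\bar\beta^*+g(\bar\beta^*)$ is fixed by $T$. At any $w$, writing
$G=Dg(J(w))\succ0$, we have
\[
DT(w)=(P+QG)(I+G)^{-1}=\tfrac12I+\tfrac12(P-Q)(I-G)(I+G)^{-1}.
\]
The matrix $P-Q$ is orthogonal and $\|(I-G)(I+G)^{-1}\|<1$. Hence $DT(w)$ is
invertible and has norm less than $1$. By compactness and the mean value
inequality, $T$ is a contraction of every closed ball centered at $w^*$. So every
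orbit of $T$ tends to $w^*$. Consequently $\bar\beta^{t+1}=J(w^t)$ and $z^t=Pw^t$
(for $t\ge1$) tend to $\bar\beta^*$. We define $\alpha\in(0,1)$ as the spectral
radius of
\[
M=DT(w^*)=(P+QH)(I+H)^{-1}.
\]

\medskip\noindent\textbf{Part 2. The bound and its cases of equality}

\smallskip\noindent
An eigenvalue of $M$ is neither $0$ nor $1$, so we may write it as $1/(1+\theta)$
with $\theta\ne0$. Write its eigenvector as $(I+H)x$, and put $u=Px$ and $v=Qx$.
The eigenvector equation is $(1+\theta)(u+QHx)=x+Hx$. Its components under $P$ and
$Q$ are $\theta u=PHx$ and $\theta\,QHx=v$, so it is equivalent to
\begin{equation}\label{eq:key}
H(u+v)=\theta u+\theta^{-1}v .
\end{equation}

\emph{Pair \eqref{eq:key} with $u+v$.} This gives
\begin{equation}\label{eq:plus}
0<\langle x,Hx\rangle=\theta\|u\|^2+\theta^{-1}\|v\|^2 .
\end{equation}
If $\theta$ is not real, imaginary parts give $\|v\|=|\theta|\,\|u\|$. Then
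\eqref{eq:key} gives $\|Hx\|^2=\|v\|^2+\|u\|^2=\|x\|^2$, contradicting
$\|H\|=L<1$. So $\theta$ is real, and it is positive by \eqref{eq:plus}. We may
take $x$ real.

\emph{Pair \eqref{eq:key} with $u-v$.} The cross terms cancel because $H$ is
symmetric, leaving
\[
\langle u,Hu\rangle-\langle v,Hv\rangle=\theta\|u\|^2-\theta^{-1}\|v\|^2 .
\]
Here $u=\one\otimes c$ for some $c$, so
$\langle u,Hu\rangle=\langle c,\bar Hc\rangle\ge\mu\|u\|^2$. Also
$\langle v,Hv\rangle\le L\|v\|^2$. Therefore
\begin{equation}\label{eq:minus}
(\mu-\theta)\|u\|^2+(\theta^{-1}-L)\|v\|^2\le0 .
\end{equation}

Suppose $\theta\le\mu$. Since $\mu L<1$, the second coefficient in
\eqref{eq:minus} is positive, and the first is nonnegative. This forces $v=0$ and
$\theta=\mu$. Equation \eqref{eq:key} then says that $H_ic=\mu c$ for all $i$,
with $c\ne0$. Conversely, any such $c$ gives the solution $x=\one\otimes c$,
$\theta=\mu$ of \eqref{eq:key}. Thus all eigenvalues of $M$ lie in
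$(0,1/(1+\mu)]$, and the right endpoint occurs exactly when such a $c$ exists.
This is (ii).

If $\sigma=0$, any eigenvector of $\bar H$ for $\lambda_{\min}(\bar H)$ serves as
$c$. If some $H_i-H_j$ is nonsingular, there is no such $c$, because it would
satisfy $(H_i-H_j)c=0$. This is (iii).

\medskip\noindent\textbf{Part 3. The spectral radius is the rate}

\smallskip\noindent
Translate so that $w^*=0$, and let $r(w)=\limsup_t\|T^t(w)\|^{1/t}$. This Borel
function is constant along orbits and does not depend on the norm. Since $J$ is
bi-Lipschitz near $w^*$, the left side of \eqref{eq:rate} equals $\log r(w^1)$.

If a matrix $A$ has spectral radius less than $s$, then $|Aw|\le s|w|$ in the norm
$|w|=\sum_{k\ge0}s^{-k}\|A^kw\|$. Apply this to $M$ with any $s>\alpha$. As
$T(w)=Mw+o(|w|)$ and all orbits tend to $0$, we get $r\le s$. Hence $r\le\alpha$
everywhere, which is \eqref{eq:rate}.

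For equality, split $\R^{bp}=E\oplus E'$ into $M$-invariant subspaces, with $E$
belonging to the eigenvalues of modulus $\alpha$ and $E'$ to the others. Fix
$s\in(0,\alpha)$ larger than the moduli of the others. Applying the preceding
construction to $(M|_E)^{-1}$ and $M|_{E'}$ gives norms and an
$\varepsilon\in(0,s)$ such that
\[
|Me|\ge(s+\varepsilon)|e|\quad(e\in E),\qquad
|Me'|\le(s-\varepsilon)|e'|\quad(e'\in E').
\]
Set $|e+e'|=\max(|e|,|e'|)$, and take a ball $B$ about $0$ on which $T-M$ is
$\varepsilon$-Lipschitz in this norm. If two points of $B$ differ by $e+e'$ with
$|e'|\le|e|$, then their images differ by $e_++e'_+\in E\oplus E'$ with
\[
|e'_+|\le s|e|\le|e_+| .
\]
By induction, two orbits that stay in $B$ and initially differ by
$e\in E\setminus\{0\}$ are at least $s^t|e|$ apart at time $t$. They cannot both
have $r<s$.

Let $N$ be the Borel set of points with $r<s$ whose orbits stay in $B$. We have
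shown that $N$ meets each translate of $E$ at most once, so $N$ is null by
Fubini's theorem. By Part 1, $T$ is a local $C^1$ diffeomorphism, so preimages of
null sets under $T$ are null. Every orbit eventually stays in $B$, and hence
$\{r<s\}=\bigcup_{t\ge0}(T^t)^{-1}(N)$ is null. Letting $s\uparrow\alpha$ along a
sequence shows that $\{r<\alpha\}$ is null.

Finally, $(w^0,Py^0)$ are affine coordinates on the space of initializations. For
each fixed $Py^0$, the map $w^0\mapsto w^1$ in \eqref{eq:iter} is a local $C^1$
diffeomorphism. By Fubini's theorem again, $r(w^1)=\alpha$ for almost every
initialization. \qed

\subsection{Proof of Proposition \ref{prop:range}}

Let $2\mu L\le1$. The hypothesis $L<1$ was used only to obtain $\mu L<1$, which
still holds, and to exclude nonreal $\theta$. For nonreal $\theta$ we found that
$\|v\|=|\theta|\,\|u\|$ and $\|Hx\|=\|x\|$. So \eqref{eq:plus} becomes
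$0<\langle x,Hx\rangle=2(\operatorname{Re}\theta)\|u\|^2$. Since $H^2\preceq LH$,
\[
\|x\|^2=\|Hx\|^2\le L\langle x,Hx\rangle\le2L(\operatorname{Re}\theta)\|x\|^2 .
\]
Thus $\operatorname{Re}\theta\ge1/(2L)\ge\mu$, and $|1+\theta|>1+\mu$ because
$\theta$ is not real. Nonreal eigenvalues therefore affect neither
\eqref{eq:bound} nor its cases of equality.

For sharpness, fix $\kappa\in(0,2)$ and $p=1$. First take $H=\diag(L,0,\dots,0)$
with $L=\sqrt{b/\kappa}$. Then $\mu=L/b=(\kappa b)^{-1/2}$ and $\kappa\mu L=1$,
and the formula for $M$ still makes sense. The plane spanned by $\one$ and the
first coordinate vector is invariant under $P$ and $H$. In an orthonormal basis of
this plane starting with $\one/\sqrt b$, we have $P=\diag(1,0)$, and $H$ has
diagonal entries $\mu,L-\mu$ and eigenvalues $L,0$. On the plane, therefore,
$\det(P+QH)=L-\mu$ and $\det(I+H)=1+L$. It follows that
\[
\alpha^2\ge\frac{L-\mu}{1+L}=\frac{1-\kappa\mu^2}{1+\kappa\mu}
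=1-\kappa\mu+O(\mu^2).
\]
For large $b$ this exceeds $(1+\mu)^{-2}=1-2\mu+O(\mu^2)$. By continuity of the
spectral radius, $\alpha>1/(1+\mu)$ persists when the zero Hessians are replaced
by small positive ones. The losses $f_i(\beta)=H_i\beta^2/2$ then satisfy
Assumption \ref{asmp} and violate \eqref{eq:bound}, with $\rho^2/(\mu L)$
arbitrarily close to $\kappa$. \qed

\subsection{Proof of Proposition \ref{prop:small}}

Parts 1 and 3 apply unchanged. Now $H\succ I$, which again excludes
$\|Hx\|=\|x\|$, so $\theta$ is real and positive. Put
$\ell=\lambda_{\max}(\bar H)/2$, so that $\ell\ge\mu>1$. Since $b=2$, we have
$v=[d;-d]$ for some $d$, and
$\langle v,Hv\rangle=\langle d,\bar Hd\rangle\le\ell\|v\|^2$. Thus
\eqref{eq:minus} holds with $\ell$ in place of $L$. If $\theta<1/\ell$, both of
its coefficients are positive, which is impossible. Hence
$\alpha\le\ell/(1+\ell)$. When $\sigma=0$, let $d$ be an eigenvector of $\bar H$
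for $\lambda_{\max}(\bar H)$. Then $x=[d;-d]$ solves \eqref{eq:key} with
$\theta=1/\ell$, so the bound is attained. \qed

\end{document}
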